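# Exact Inference for Guarded Generative Datalog with Stable Negation and Continuous Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Datalog is a declarative probabilistic programming language whose rules sample values from probability distributions. Alviano, Lanzinger, Morak and Pieris added stable negation to it for discrete distributions, treating infinite outcomes as errors, and left continuous distributions open. We give a semantics that covers continuous distributions and infinite outcomes, and show that it admits exact inference for *guarded* programs. Guardedness restricts how samples of infinite range reach a rule head, and lets them parameterize only continuous distributions. It neither restricts negation nor requires termination.

If every distribution in use has finitely many mass points, then the probability of a query about the stable models of a guarded program is a semialgebraic function of the point masses, and a definition of this function can be computed. Conversely, every semialgebraic function $[0,1]^k\to[0,1]$ is the query probability of a guarded program. For a stricter form of guardedness, with ground queries and algebraic masses, exact inference is $\mathrm{PP}^{\mathrm{NP}}$-complete in data complexity. The assumption on mass points is tight: any one distribution with infinitely many of them makes exact inference for guarded programs undecidable.

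## 1 Introduction

Probabilistic programming languages describe a statistical model by a program that generates its samples. Bárány et al. [6] brought this idea to relational databases with generative Datalog, where a rule head may draw values from discrete distributions. Grohe et al. [15] added continuous distributions. Alviano et al. [2] added negation under the stable model semantics, so that an outcome describes a set of stable models. Their semantics is discrete, depends on a grounder, and sends all infinite outcomes to an error event. They close by asking for an extension to continuous distributions.

A recursive rule that samples from a continuous distribution keeps producing new values. Infinite outcomes are then common, and the interesting behaviour of negation may occur only in them.

**Example 1.1 (Malware Strains).** A malware strain is identified by a real-valued signature. With probability $p$ it mutates into two strains, whose signatures are normally distributed around its own. A strain is watched unless one of its direct mutations is watched. For $i\in\{1,2\}$, we write

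$$
\begin{aligned}
&\mathrm{Strain}(x)\to \mathrm{Mutates}(x,\mathsf{Flip}\langle p\rangle[x])\\
&\mathrm{Mutates}(x,1)\to \mathrm{Child}(x,\mathsf{Gauss}\langle x\rangle[i])\\
&\mathrm{Child}(x,y)\to \mathrm{Strain}(y)\\
&\mathrm{Child}(x,y),\mathrm{Watched}(y)\to \mathrm{Covered}(x)\\
&\mathrm{Strain}(x),\neg\mathrm{Covered}(x)\to \mathrm{Watched}(x).
\end{aligned}
$$

Starting from $\mathrm{Strain}(0)$, how likely is it that strain $0$ is watched in one stable model and not in another? By a theorem of Holroyd and Martin [16] on random games, the answer is $0$ for $p\le\sqrt3/2$, and $\sqrt{4p^2-3}/p$ otherwise (see Appendix B). The event contains no finite outcome, since a finite family tree has only one stable model. ∎

Can such probabilities be computed from the program? Earlier work on generative Datalog ensures finite outcomes through weak acyclicity [6, 15], and we know of no exact inference result for the language that allows infinite outcomes. We prove one, and determine exactly which probabilities occur.

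**Our Contributions.** In Section 3, we define a semantics for stable negation with arbitrary distributions. It needs no grounder. On discrete programs, it differs from the semantics of [2] by at most the probability of the error event.

In Section 4, we prove the main theorem. Consider a guarded program whose distributions have finitely many mass points each. From the program, a database and a query, one can compute a semialgebraic function that maps the point masses to the probability of the query. In particular, if the masses are algebraic, then so is the probability, and it can be computed exactly. Guarded programs include Example 1.1 and all programs whose distributions have a fixed finite range. They exclude programs that use a continuous sample as the bias of a coin. For strictly guarded programs, ground queries and algebraic masses, we also show that the data complexity is $\mathrm{PP}^{\mathrm{NP}}$-complete. The lower bound already holds with finite outcomes.

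In Section 5, we prove the converse. As functions of $k$ coin biases, the query probabilities of guarded programs with rational constants are exactly the semialgebraic functions $[0,1]^k\to[0,1]$, including the discontinuous ones. With uniform priors on the biases, they are exactly the Kontsevich–Zagier periods in $[0,1]$.

Finally, in Section 6, we show that neither the assumption on mass points nor any of the three guardedness conditions can be dropped. Thus exact inference for guarded programs is decidable with coins and Gaussians, but undecidable with one geometric distribution.

Related work and proofs are in the appendix.

## 2 Preliminaries

Constants are real numbers. A *database* is a finite set of ground atoms.

**Distributions.** A *parameterized distribution* $\delta$ of dimension $k\ge1$ assigns to each $\bar p\in\mathbb R^k$ a Borel probability measure $\delta\langle\bar p\rangle$ on $\mathbb R$, such that $\bar p\mapsto\delta\langle\bar p\rangle(B)$ is Borel for every Borel set $B$. A *mass point* of a measure is a point of positive probability. We call $\delta$ *continuous* if no $\delta\langle\bar p\rangle$ has a mass point. We call it *finite* if all the $\delta\langle\bar p\rangle$ are concentrated on one finite set $V_\delta$. A distribution may be neither.

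For example, $\mathsf{Gauss}\langle x\rangle$, with mean $x$ and variance $1$, is continuous. The coin $\mathsf{Flip}\langle p\rangle$ returns $1$ with probability $p$ (truncated to $[0,1]$) and $0$ otherwise, and is finite. Throughout, $\Delta$ is a finite set of parameterized distributions.

**Programs.** We use the syntax of [2]. A *$\Delta$-term* has the form $\delta\langle\bar p\rangle[\bar q]$, where $\delta\in\Delta$, and the *parameters* $\bar p$ and the *signature* $\bar q$ consist of constants and variables. It is called finite or continuous if $\delta$ is. A *program* is a finite set of rules

$$\alpha_1,\dots,\alpha_n,\neg\beta_1,\dots,\neg\beta_m\to\gamma .$$

Here $\Delta$-terms may occur only as arguments of the head atom $\gamma$, and every variable occurs in some $\alpha_i$. The head $\bot$ abbreviates the usual encoding of a constraint with nullary predicates. A program is *stratified* if no predicate depends on itself through negation.

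**Stable Models.** Let $P$ be a possibly infinite set of ground rules and $M$ a set of atoms. The *reduct* $P^M$ is obtained by deleting the rules with a negated atom in $M$, and then all negative literals. The set $M$ is a *stable model* if it is the least model of $P^M$ [13]. An atom is *derivable* if it is in the least model of $P^\emptyset$. Stable models consist of derivable atoms, and depend only on the rules whose positive body atoms are all derivable.

**Semialgebraic Functions.** A function is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with *rational* coefficients. By Tarski's theorem, every first-order formula over $(\mathbb R,+,\cdot,<)$ can be effectively put in this form. To compute a semialgebraic function means to compute such a definition.

**Trees.** For finite sets $A$ and $E$, a *tree* is a map $t:E^*\to A$. Its root is $\varepsilon$. Monadic second-order logic (MSO) over trees quantifies over nodes and sets of nodes, and can test labels and the successors $u\mapsto ue$ for $e\in E$.

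## 3 Continuous Distributions and Infinite Outcomes

There are uncountably many ground $\Delta$-terms, but a run of a program can name only countably many. We therefore assign values to names.

**Valuations.** Fix a program $\Pi$, a database $D$, and a countable set $C$ of constants containing those of $\Pi$ and $D$. The *sample terms* are the constants of $C$ and, inductively, the expressions $\delta\langle\bar p\rangle[\bar q]$ whose arguments $\bar p,\bar q$ are sample terms. A *valuation* $v$ maps sample terms to reals and fixes the constants. The *key* of $\delta\langle\bar p\rangle[\bar q]$ under $v$ is $(\delta,v(\bar p),v(\bar q))$. A *schedule* is a finite sequence of distinct non-constant sample terms in which each term follows its non-constant arguments.

**Proposition 3.1.** *There is a unique probability measure on valuations with the following property. Let $t_1,\dots,t_n$ be a schedule with $t_n=\delta\langle\bar p\rangle[\bar q]$. Given $v(t_1),\dots,v(t_{n-1})$, the value $v(t_n)$ equals $v(t_i)$ if some earlier $t_i$ has the same key, and otherwise has law $\delta\langle v(\bar p)\rangle$.*

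We write $\Pr_{\Pi,D}$ for the completion of this measure. Almost surely, terms with equal keys have equal values.

**Queries.** The ground program $\Pi_v[D]$ consists of the facts of $D$ and all rules obtained as follows: take a rule of $\Pi$, substitute sample terms for its variables, and replace each argument by its value under $v$. Derivable atoms contain only values of terms over the constants of $\Pi$ and $D$. Hence the choice of $C$ does not matter.

**Definition 3.2 (Query).** A *query* is a Boolean combination of statements of two kinds:

- $\Diamond\varphi$, for a first-order sentence $\varphi$: some stable model of $\Pi_v[D]$ satisfies $\varphi$, with quantifiers ranging over its active domain.
- $\mathsf{Fin}$: the program $\Pi_v[D]$ has finitely many derivable atoms.

A query is *ground* if it contains neither quantifiers nor $\mathsf{Fin}$. ∎

Queries express consistency, brave reasoning and cautious reasoning. The query of Example 1.1 is $\Diamond\mathrm{Watched}(0)\wedge\Diamond\neg\mathrm{Watched}(0)$.

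**Proposition 3.3.** *For every program $\Pi$, database $D$ and query $Q$, the probability $\Pr_{\Pi,D}(Q)$ is defined.*

**Discrete Programs.** Suppose, as in [2], that all distributions are concentrated on $C$. Let $G$ be a grounder in the sense of [2], and $e_G$ the probability of its error event. Let $P_G(Q)$ be the probability of its finite outcomes whose stable models satisfy $Q$, with auxiliary atoms removed.

**Proposition 3.4.** *For every query $Q$ without $\mathsf{Fin}$,*
$$P_G(Q)\ \le\ \Pr\nolimits_{\Pi,D}(Q)\ \le\ P_G(Q)+e_G .$$
*If $G$ is the simple grounder of [2], then $P_G(Q)=\Pr_{\Pi,D}(Q\wedge\mathsf{Fin})$.*

One can therefore still treat infinite outcomes as errors, by conjoining a query with $\mathsf{Fin}$.

## 4 Exact Inference for Guarded Programs

**Guardedness.** We adapt the affected positions of Calì et al. [8]. A variable of a rule is *harmful* if all its occurrences in the positive body are at affected positions. The *affected* positions are the least set of predicate positions that contains every head position holding a harmful variable or a non-finite $\Delta$-term.

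**Definition 4.1 (Guarded Program).** For a rule, let $H$ be the set of harmful variables that occur in its head, possibly inside $\Delta$-terms. A program is *guarded* if every rule satisfies the following.

- **(G1)** $H$ is empty, or one positive body atom contains all of $H$.
- **(G2)** Every non-finite $\Delta$-term of the rule contains all of $H$.
- **(G3)** Only continuous $\Delta$-terms have harmful variables among their parameters. ∎

Condition (G1) is weak frontier-guardedness [5]. Condition (G2) is the counterpart of Skolemizing over the frontier. Joins and negation in the body are otherwise unrestricted.

**The Main Theorem.** Fix a guarded program $\Pi$, a database $D$ and a query $Q$. Let $K_0$ consist of their constants and of the sets $V_\delta$ for the finite $\delta$ in $\Pi$. Call $\delta\langle\bar p\rangle$ *available* if it arises from a non-continuous $\Delta$-term of $\Pi$ by replacing parameter variables with elements of $K_0$.

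Assume that every available distribution has finitely many mass points, and let $K\supseteq K_0$ be a finite set containing them all. The *mass vector* $\theta$ lists the numbers $\delta\langle\bar p\rangle(\{o\})$ for available $\delta\langle\bar p\rangle$ and $o\in K$. The *skeleton* consists of $\Pi$, $D$, $Q$, $K$, the sets $V_\delta$, and the list of continuous distributions, with all constants regarded as names.

**Theorem 4.2.** *Consider a guarded program $\Pi$, a database $D$ and a query $Q$ such that every available distribution has finitely many mass points. From the skeleton one can compute a semialgebraic function $f$ such that*
$$\Pr\nolimits_{\Pi,D}(Q)=f(\theta).$$
*In particular, if $\theta$ is a given vector of algebraic numbers, then $\Pr_{\Pi,D}(Q)$ is algebraic, and can be computed exactly and compared with any rational number.*

Conditional probabilities are quotients of two such functions. By Tarski's theorem, the theorem also answers questions about unknown masses. For a given skeleton, one can decide whether some mass vector gives $Q$ probability at least $r$. One can also compute the supremum of the likelihood of $Q$, and decide whether it is attained.

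The proof replaces real values by symbols, arranges the symbols in a tree with independent labels, and then computes probabilities on that tree.

**From Real Values to Nulls.** Take $C=K$. A *null* is a sample term $\delta\langle\bar p\rangle[\bar q]$ such that:

- its arguments are constants of $K$ or nulls;
- $\Pi$ uses $\delta$ with a signature of length $|\bar q|$;
- $\delta$ is continuous or $\delta\langle\bar p\rangle$ is available.

Give each null $t=\delta\langle\bar p\rangle[\bar q]$ an independent *label* $\ell(t)\in K\cup\{*\}$. If $\delta$ is continuous, the label is $*$. Otherwise it is $o\in K$ with probability $\delta\langle\bar p\rangle(\{o\})$, and $*$ with the remaining probability. Let $\mathrm{val}(t)=t$ if $\ell(t)=*$, and $\mathrm{val}(t)=\ell(t)$ otherwise.

For a finite set $X$ of nulls, let $\mathrm{New}(X)$ be the finite set of nulls whose non-constant arguments form exactly the set $X$. Let $w\ge1$ bound the arities of the predicates. The *admissible* sets are generated from $\emptyset$ by the following rule. If $X$ is admissible, then so is every $Y\subseteq X\cup\mathrm{New}(X)$ that has at most $w$ elements and meets $\mathrm{New}(X)$. We call $Y$ a *child* of $X$.

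An atom over $K$ and the nulls is *possible* if its nulls form an admissible set and its unaffected positions hold constants of $K_0$. The *symbolic program* $P_\ell$ consists of $D$ and all instances $h(\rho)$ of rules $\rho\in\Pi$ whose positive body atoms are possible, with each $\Delta$-term $t$ replaced by $\mathrm{val}(h(t))$.

**Lemma 4.3.** *The admissible sets are closed under subsets and form a tree under the child relation. The program $P_\ell$ is well defined, and all its heads are possible.*

**Lemma 4.4.** *The valuation $v$ and the labels $\ell$ can be coupled so that, almost surely, $Q$ holds for $\Pi_v[D]$ if and only if it holds for $P_\ell$.*

**From Nulls to Random Trees.** Each null is created at one node of the tree, so its label can be stored there.

**Lemma 4.5.** *From the skeleton one can compute an MSO sentence $\psi$ and a polynomial map $\theta\mapsto\lambda_\theta$ with the following property. The probability that $Q$ holds for $P_\ell$ equals the probability that a tree with independent labels of law $\lambda_\theta$ satisfies $\psi$.*

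Niwiński, Parys and Skrzypczak [21] proved that the probability of an MSO sentence is algebraic and computable for each fixed rational law of the labels. We need the dependence on the law. We give a short direct proof of this version, using the recursive tree processes of Aldous and Bandyopadhyay [1].

**Lemma 4.6.** *From an MSO sentence $\psi$ one can compute a semialgebraic function $g$ such that, for every law $\lambda$ on labels, a tree with independent labels of law $\lambda$ satisfies $\psi$ with probability $g(\lambda)$.*

Theorem 4.2 follows by taking $f(\theta)=g(\lambda_\theta)$.

**Data Complexity.** A program is *strictly guarded* if:

- in each rule, all variables (if any) occur together in one positive body atom;
- each $\Delta$-term contains all variables of its head;
- all parameters are constants.

For such programs, the infinite parts of an outcome can be analysed once, independently of the database.

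**Theorem 4.7.** *Fix a ground query $Q$ and a strictly guarded program $\Pi$ whose distributions have finitely many mass points, all of algebraic mass. Given $D$ and a rational $r$, deciding whether $\Pr_{\Pi,D}(Q)\ge r$ is in $\mathrm{PP}^{\mathrm{NP}}$. The problem is $\mathrm{PP}^{\mathrm{NP}}$-hard for some such $Q$ and some $\Pi$ that uses only fair coins.*

## 5 Expressive Power

We now show that the class of functions in Theorem 4.2 cannot be narrowed. Let $\Delta$ consist of $\mathsf{Flip}$ and any one continuous distribution. For $\bar p\in[0,1]^k$, let $D_{\bar p}=\{\mathrm{Bias}_1(p_1),\dots,\mathrm{Bias}_k(p_k)\}$. The *likelihood function* of $\Pi$ and $Q$ is $\bar p\mapsto\Pr_{\Pi,D_{\bar p}}(Q)$. In this section, the constants of programs and queries are rational.

**Theorem 5.1.** *For $f:[0,1]^k\to[0,1]$, the following are equivalent:*

1. *$f$ is semialgebraic.*
2. *$f$ is the likelihood function of a guarded program and a query.*
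3. *$f$ is the likelihood function of a stratified guarded program and the query $\Diamond\mathrm{Goal}$.*

For instance, some guarded program derives $\mathrm{Goal}$ with probability $1$ if $p_1^2=p_2^3$, and with probability $0$ otherwise, although the language has no arithmetic. The idea is that a branching process can survive only if it is supercritical, and this tests the sign of a polynomial exactly.

If the biases have independent uniform priors, then the probability of the query is the integral of the likelihood function. A real *period* [19] is the value of an absolutely convergent integral of a rational function with rational coefficients over a semialgebraic set. Examples are $\pi/4$ and $\ln 2$.

**Corollary 5.2.** *The integrals of likelihood functions of guarded programs over their cubes $[0,1]^k$ are exactly the periods in $[0,1]$.*

## 6 The Limits of Decidability

The assumption on mass points cannot be relaxed by admitting even one further distribution.

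**Theorem 6.1.** *Let $\delta\langle\bar c\rangle$ be any distribution with infinitely many mass points. It is undecidable whether $\Pr_{\Pi,\emptyset}(\Diamond\mathit{true})>0$ for a guarded program $\Pi$ that samples only from $\delta\langle\bar c\rangle$.*

The reason is that samples can coincide, and with infinitely many mass points they can fold the tree into an arbitrarily large torus. Each guardedness condition is needed as well.

**Proposition 6.2.** *Drop any one of (G1), (G2), (G3). Then, for some fixed $\Delta$ consisting of finite and continuous distributions, no algorithm distinguishes queries of probability $1$ from queries of probability $0$. For (G1) and (G2), any one continuous distribution suffices.*

## 7 Conclusions

We have extended generative Datalog with stable negation to continuous distributions and infinite outcomes. For guarded programs whose distributions have finitely many mass points, query probabilities are effectively semialgebraic, and every semialgebraic function on the unit cube with values in $[0,1]$ occurs.

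Two questions remain open. The first is the combined complexity: our general algorithm passes through MSO, and we claim no elementary bound for it. The second is whether (G3) can be relaxed for particular distributions, for instance to allow a new uniform coin bias at every level of a recursion.

## A Related Work

The language and its discrete semantics come from [2, 6], and the use of stochastic kernels for continuous distributions from [15]. Four other lines of work are close to ours.

- **Guarded rules.** Gottlob et al. [14] prove decidability for guarded existential rules with stable negation, without probabilities. Describing stable models in MSO over a tree is an idea from that setting. The pattern of Theorem 6.1, where identifying witnesses destroys decidability, appears without probabilities in [3].

- **Measures of tree languages.** Lemma 4.6 for a fixed rational law is the theorem of [21], which is proved there with a unary μ-calculus. That theorem could replace Lemma 4.6 for any one rational mass vector. We use the parametric form for algebraic or unknown masses and for Theorem 5.1.

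- **Exact inference.** Recursive Markov chains [11] and recursive functional programs [9] lead to least solutions of polynomial systems, but have no stable negation. Probabilistic logic programs under stable models have been studied over finite domains, where the class $\mathrm{PP}^{\mathrm{NP}}$ also arises [10].

- **Bernoulli factories.** Simulating a coin of bias $f(p)$ from a coin of bias $p$ is studied in [12, 17, 20], and our use of Bernstein polynomials follows that literature. A factory must halt almost surely, which forces $f$ to be continuous. Theorem 5.1 has no such restriction, because negation is applied to infinite least fixpoints.

## B Section 3: Continuous Distributions and Infinite Outcomes

### Proof of Proposition 3.1

For each schedule, the stated rule defines a joint law of the values of its terms. Consider two adjacent terms, neither of which is an argument of the other. Both keys are determined by the earlier values. If the keys are equal and new, the two terms receive one common draw. Otherwise, each term copies an earlier value or receives an independent draw. This description is symmetric, so swapping the two terms preserves the law.

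Any two schedules of the same set are linear extensions of the subterm order, and are therefore connected by such swaps. Moreover, a schedule extends to a schedule of any larger finite subterm-closed set. The finite-dimensional laws are thus consistent, and Kolmogorov's extension theorem gives existence and uniqueness. ∎

### Proof of Proposition 3.3

Let $M$ range over sets of atoms whose arguments are sample terms. These sets form a Polish space, and every stable model has the form $v(M)$. The statement "$v(M)$ is a stable model of $\Pi_v[D]$ and satisfies $\varphi$" quantifies only over terms, atoms and finite derivations. Its basic conditions are equalities of values and membership in $M$. It is therefore Borel in $(v,M)$.

Its projection $\Diamond\varphi$ is analytic, and analytic sets are measurable for every completed Borel probability measure [18, Theorem 21.10]. The event $\mathsf{Fin}$ is Borel. ∎

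### Proof of Proposition 3.4

We recall the definitions of [2]. A *choice* $\Sigma$ is a partial map from keys to $C$. A grounder $G$ monotonically assigns a set of ground rules to each choice. The choice $\Sigma$ is *terminal* if it is defined on every key requested by a rule of $G(\Sigma)$. In that case, $\Sigma\cup G(\Sigma)$ must have the stable models that the whole program has under any total choice extending $\Sigma$. The outcomes come from the minimal terminal choices.

Draw a total choice $\omega$, independently for each key, and recursively let $v(t)$ be the value of $\omega$ at the key of $t$. Then $v$ has the law of Proposition 3.1. The auxiliary Active and Result predicates of [2] are never negated, and unfolding them turns the whole program under $\omega$ into $\Pi_v[D]$.

The probability of a finite outcome with choice $\Sigma$ is that of the event $\omega\supseteq\Sigma$. On this event, the outcome and $\Pi_v[D]$ have the same stable models, up to auxiliary atoms. These events are disjoint. Indeed, if $\Sigma,\Sigma'\subseteq\omega$ are terminal, then monotonicity makes $\Sigma\cap\Sigma'$ terminal, so minimality gives $\Sigma=\Sigma'$. Their union has probability $1-e_G$, and both inequalities follow.

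The simple grounder produces the rules with derivable positive body. Its least terminal choice within $\omega$ is the restriction of $\omega$ to the keys these rules request. By safety, the resulting outcome is finite exactly when $\mathsf{Fin}$ holds. ∎

### The Probability in Example 1.1

The stable models correspond to the sets $W$ of strains such that $x\in W$ if and only if no child of $x$ is in $W$. Inductively, call a strain *lost* if all its children are won, and *won* if some child is lost. Call the remaining strains *drawn*.

Every $W$ contains all lost strains and no won strain. A drawn strain has a drawn child and no lost child. Hence the lost strains together with the drawn strains of even depth form a set $W$, and likewise for odd depth. The query thus holds exactly when the root is drawn.

By [16, Theorem 1(i)], this probability is the difference between the largest and smallest fixpoints of $F\circ F$ in $[0,1]$, where $F(u)=p(1-u^2)$. A two-cycle $u_1\ne u_2$ of $F$ is characterized by $u_1+u_2=1/p$ and $(u_1-u_2)^2=4-3/p^2$. This gives the formula.

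## C Section 4: Exact Inference for Guarded Programs

### Proof of Lemma 4.3

We first show that if $X$ is admissible, then so is every $Y\subseteq X\cup\mathrm{New}(X)$ with $|Y|\le w$. If $Y$ meets $\mathrm{New}(X)$, it is a child of $X$. Otherwise $Y\subseteq X$. Then either $X=\emptyset$, or $X$ is a child of some $X'$ and we apply induction to $X'$. In particular, subsets of admissible sets are admissible.

Every element of $\mathrm{New}(X)$ is deeper, as a term, than every element of $X$. So a deepest element of a child $Y$ of $X$ lies in $\mathrm{New}(X)$, and $X$ is its set of non-constant arguments. Parents are therefore unique. The maximum depth increases from parent to child, so we have a tree.

Now let $h$ map the positive body of a rule to possible atoms. Variables that are not harmful are mapped into $K_0$. By (G3), $h(t)$ is a null for every $\Delta$-term $t$ in the head, so $P_\ell$ is well defined.

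By (G1), the nulls in $h(H)$ form an admissible set $X$. If $t$ is not finite, then $h(t)\in\mathrm{New}(X)$ by (G2). If $t$ is finite, then $h(t)\in\mathrm{New}(X')$ for some $X'\subseteq X$, and $\mathrm{val}(h(t))\in K_0$. So the nulls of the head lie in $X\cup\mathrm{New}(X)$ and form an admissible set. An unaffected head position holds a constant, a variable that is not harmful, or a finite $\Delta$-term. In each case it receives an element of $K_0$. ∎

### Proof of Lemma 4.4

Define normal forms by $c^\circ=c$ for constants, and
$$(\delta\langle\bar p\rangle[\bar q])^\circ=\mathrm{val}(\delta\langle\bar p^\circ\rangle[\bar q^\circ])$$
for nulls. Call $t$ *reduced* if $t^\circ=t$. A null is reduced exactly when its arguments are reduced and its label is $*$. Every $t^\circ$ is reduced, and it has fewer symbols than $t$ unless it equals $t$.

There are finitely many nulls of each size. Go through them in order of size. For a reduced null $t=\delta\langle\bar p\rangle[\bar q]$, draw $v(t)$ from $\delta\langle v(\bar p)\rangle$ conditioned on $\mathbb R\setminus K$. For any other null, put $v(t)=v(t^\circ)$. The conditioned laws have no mass points, so $v$ is almost surely injective on reduced terms.

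We check the rule of Proposition 3.1 at $t=\delta\langle\bar p\rangle[\bar q]$.

- Suppose some argument of $t$ is not reduced. Then $\delta\langle\bar p^\circ\rangle[\bar q^\circ]$ is an earlier null with the same key and the same value.
- Suppose all arguments are reduced. By injectivity, any other null with the same key has arguments whose normal forms are $\bar p,\bar q$. It is thus larger than $t$, and so the key of $t$ is new. The label $\ell(t)$ has not been used before. Hence $v(t)$ has law $\delta\langle v(\bar p)\rangle$ given the past.

So $v$ has the right law on the nulls. Extend it to all sample terms by the conditional law.

By induction on derivations, the derivable atoms of $P_\ell$ have reduced arguments, and $v$ maps them bijectively to the derivable atoms of $\Pi_v[D]$. For the inductive step, injectivity makes the matches of a positive body on the two sides correspond. The resulting heads correspond because equal keys have equal values and $v(h(t))=v(\mathrm{val}(h(t)))$. Thus $v$ is an isomorphism between the rules with derivable positive body of the two programs. It fixes $K$, so it preserves $Q$. ∎

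### Proof of Lemma 4.5

*The tree.* Take placeholders $\xi_1,\dots,\xi_w$. A *pattern* is defined like a null, but its arguments are placeholders and constants of $K$. It is an *$m$-pattern* if the placeholders in it are exactly $\xi_1,\dots,\xi_m$. Once an admissible set $X$ is listed as $x_1,\dots,x_m$, substituting $x_i$ for $\xi_i$ gives a bijection from the $m$-patterns to $\mathrm{New}(X)$.

Fix a linear order on the finite set $Z$ of placeholders and patterns, and let $E=2^Z$. A child of $X$ is described by a letter $e\in E$, and the order on $Z$ lists its elements. By Lemma 4.3, the admissible sets correspond bijectively to a prefix-closed subset of $E^*$. This subset is regular, since the letters that may follow a word depend only on the size of its last letter.

*The labels.* Label every node of $E^*$ by a function from patterns to $K\cup\{*\}$. At the node of $X$, each $|X|$-pattern receives the label of the corresponding null. Fill all other entries, at all nodes, with independent samples from the label law of their pattern. No null is used twice, so the node labels are independent. They have a common law $\lambda_\theta$, whose entries are polynomials in $\theta$.

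*The sentence.* Let $U$ consist of $K$ and the sets $\mathrm{New}(X)$ for admissible $X$. Code a null of $U$ by the pair $(u,\pi)$ of its node and its pattern, and a constant $c$ by $(\varepsilon,c)$. Quantification over $U$ is then quantification over nodes, with a finite case distinction.

The $i$-th element of the set at node $u'$ is the null $(u,\pi)$ exactly when $u'=ue_1\cdots e_n$ with $n\ge1$ and the following trace succeeds. Start with the $i$-th member of $e_n$. Whenever the current member is $\xi_j$, move to the $j$-th member of the preceding letter. The trace must end in $e_1$ at $\pi$. This condition on $e_1\cdots e_n$ is regular, and hence MSO-definable.

A possible atom is uniquely coded by the node of its set of nulls and an atom over $K$ and the placeholders. A set $M$ of possible atoms is thus a finite tuple of sets of nodes. By the previous paragraph, "$R(\bar a)\in M$" is MSO-definable for $\bar a$ over $U$. So is "$a=\mathrm{val}(\delta\langle\bar b\rangle[\bar c])$" for the terms arising in $P_\ell$: one finds the node whose set consists of the nulls in $\bar b,\bar c$, and reads the label there.

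Consequently, "$M'$ is a model of $P_\ell^M$" is MSO-definable. All heads of $P_\ell$ are possible, so quantifying over $M'$ defines stable models and the set of derivable atoms. First-order sentences about $M$ translate directly. Finiteness of a set of nodes is MSO-definable in a finitely branching tree, which handles $\mathsf{Fin}$. All steps are effective. ∎

### Proof of Lemma 4.6

We use the effective translation of MSO into parity tree automata [22], and the fixpoint description of their acceptance ([4]; see [21, Proposition 4.2]). Together they give the following.

From $\psi$ one can compute a finite set $S$, a state $s_0\in S$, a number $d\ge 1$, and a map $F:A\times(L^d)^E\to L$ that is monotone in its second argument, where $L=2^S$. For a tree $t$ and maps $x_1,\dots,x_d:E^*\to L$, put
$$G_0(x_1,\dots,x_d)(u)=F\big(t(u),(x_1(ue),\dots,x_d(ue))_{e\in E}\big).$$
For $i\ge1$, let $G_i(x_{i+1},\dots,x_d)$ be the least (for odd $i$) or greatest (for even $i$) fixpoint of $y\mapsto G_{i-1}(y,x_{i+1},\dots,x_d)$. Then $t\models\psi$ if and only if $s_0\in G_d(\varepsilon)$.

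Write $x=(x_{i+1},\dots,x_d)$. Three facts follow by induction on $i$.

**(a)** The value $G_i(x)(u)$ is the root value computed in the subtree of $(t,x)$ at $u$. Indeed, restriction to a subtree commutes with $G_0$, unions and intersections, and hence with fixpoint iteration.

**(b)** The map $y=G_i(x)$ satisfies $y=G_0(y,\dots,y,x)$. This follows from $y=G_{i-1}(y,x)$.

**(c)** If $(t,x)$ is random on a complete probability space, then $G_i(x)$ is measurable. To see this, note that the fixpoint approximants $y^\alpha$ at countable ordinals are measurable by induction. For each node $u$, the number $\mathbb E|y^\alpha(u)|$ is monotone in $\alpha<\omega_1$, so it is eventually constant. There are countably many nodes, so $y^\alpha=y^{\alpha+1}$ almost surely for some countable $\alpha$. Then $G_i(x)=y^\alpha$ almost surely.

*Processes.* Call $x$ *consistent* if $x_j=G_0(x_j,\dots,x_j,x_{j+1},\dots,x_d)$ for all $j>i$. This says that
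$$x(u)=\gamma_i\big(t(u),(x(ue))_{e\in E}\big)$$
at every node, for a computable finite map $\gamma_i$. Let $R_i(\lambda)$ be the set of laws $\rho$ on $L^{d-i}$ such that $\gamma_i(a,(z_e)_{e})$ has law $\rho$ whenever $a\sim\lambda$ and the $z_e\sim\rho$ are independent. This is a system of polynomial equations in $\lambda$ and $\rho$.

A *$\rho$-process* is a random pair $(t,x)$, with $x$ consistent, that satisfies the following for every $n$. The labels at depth less than $n$ have law $\lambda$, the values of $x$ at depth $n$ have law $\rho$, and all of these are independent.

These variables determine $x$ up to depth $n$. For $\rho\in R_i(\lambda)$, the resulting laws for different $n$ agree. So a $\rho$-process exists by Kolmogorov's theorem, and its law is unique. Its subtrees at depth $n$ are independent $\rho$-processes, and are independent of the labels above them.

For $i\ge1$ and $\rho\in R_i(\lambda)$, let $\Phi_i(\lambda,\rho)$ be the law of $(G_i(x)(\varepsilon),x(\varepsilon))$ in a $\rho$-process. By (a) and (b), this law belongs to $R_{i-1}(\lambda)$, and $(t,G_i(x),x)$ is its process. We show by induction that $\Phi_i$ is effectively semialgebraic.

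*The inductive step.* Call $\rho'\in R_{i-1}(\lambda)$ a *candidate* for $\rho$ if:

- its marginal on the last $d-i$ coordinates is $\rho$; and
- either $i=1$, or the first two coordinates agree almost surely under $\Phi_{i-1}(\lambda,\rho')$.

By induction, this is a first-order condition on $\lambda,\rho,\rho'$ over the reals. The law $\Phi_i(\lambda,\rho)$ is a candidate, because $G_i(x)$ is a fixpoint.

Let $\rho'$ be any candidate, and let $(t,y,x)$ be its process. Then $(t,x)$ is a $\rho$-process. Moreover, $y=G_{i-1}(y,x)$ almost surely. For $i=1$ this is consistency. For $i>1$ it holds at the root by the definition of a candidate, and at every other node by (a).

Suppose $i$ is even. Since $G_i(x)$ is the greatest fixpoint, $y(\varepsilon)\subseteq G_i(x)(\varepsilon)$ almost surely. Hence
$$\mathbb E|y(\varepsilon)|\le\mathbb E|G_i(x)(\varepsilon)|.$$
Equality forces the two sets to agree almost surely, and so forces $\rho'=\Phi_i(\lambda,\rho)$. Thus $\Phi_i(\lambda,\rho)$ is the unique candidate that maximizes the expected size of its first coordinate. For odd $i$, it is the unique candidate that minimizes it. The expected size is linear in $\rho'$, so this is a first-order definition of $\Phi_i$.

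Finally, $R_d(\lambda)$ contains only the law on the empty tuple. Its image under $\Phi_d$ is the law of $G_d(\varepsilon)$. Let $g(\lambda)$ be the mass that this law gives to the sets containing $s_0$. ∎

### Proof of Theorem 4.7

*Preparation.* Let $B$ consist of the constants of $\Pi$ and $Q$, the sets $V_\delta$, and the mass points of the distributions in $\Pi$. We may assume that all of $B$ occurs in $\Pi$. Split every rule with $\Delta$-terms into $\mathit{body}\to\mathrm{Aux}(\bar x)$ and $\mathrm{Aux}(\bar x)\to\mathit{head}$, where $\mathrm{Aux}$ is new and $\bar x$ lists the head variables. This preserves strict guardedness, and preserves stable models up to the new atoms. By Lemma 4.4, we may work with $P_\ell$.

Let $\mathcal S$ consist of $\emptyset$ and all sets of constants outside $B$ that occur together in a fact of $D$. Then $n=|\mathcal S|$ is linear in the size of $D$. The *support* of a null is the set of constants outside $B$ that occur in it, at any depth.

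By induction on derivations, for each derivable atom there is an $S\in\mathcal S$ such that its constants lie in $S\cup B$ and all its nulls have support $S$. For a rule without $\Delta$-terms, the head inherits this from the guard. For the other rules, it holds because each $\Delta$-term contains all of $\bar x$.

*Modules.* Let $I_S$ be the set of atoms over $S\cup B$. An atom is *private* to $S$ if it contains a null, all its nulls have support $S$, and its constants lie in $S\cup B$.

Let $P_S$ consist of the rules of $P_\ell$ obtained by substituting elements of $S\cup B$ and nulls of support $S$, such that some variable or $\Delta$-term becomes a null of support $S$ (before $\mathrm{val}$ is applied). Let $P_0$ consist of $D$ and the instances of rules without $\Delta$-terms over a single set $S\cup B$. Every rule with derivable positive body lies in $P_0$ or in some $P_S$.

The module $P_S$ mentions only atoms of $I_S$ and atoms private to $S$. It depends only on the labels of nulls of support $S$. Hence the modules are independent, and up to renaming the law of $P_S$ depends only on $|S|$.

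*Summaries.* Write $\mathrm{lm}$ for the least model. The *summary* of $P_S$ is the set of pairs $(J,h)$, with $J\subseteq I_S$ and $h:2^{I_S}\to2^{I_S}$, for which some set $M$ of private atoms satisfies
$$\mathrm{lm}(P_S^{J\cup M}\cup J)=J\cup M\quad\text{and}\quad h(J')=\mathrm{lm}(P_S^{J\cup M}\cup J')\cap I_S\ \text{ for all }J'\subseteq I_S.$$

The number of possible summaries is bounded independently of $D$. Having a given summary is MSO-definable as in Lemma 4.5, with $K=S\cup B$. Here we use that the support of a null $(u,\pi)$ is determined by the constants in $\pi$ and in the letters of $u$. By Lemma 4.6, the summaries have algebraic probabilities. Since $|S|\le w$, these form a fixed finite set of numbers.

A set $N$ of null-free atoms is the null-free part of a stable model if and only if there are maps $h_S$ such that:

- $(N\cap I_S,h_S)$ is in the summary of $P_S$ for each $S$; and
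- $N$ is the least set $X$ that is closed under $P_0^N$ and contains $h_S(X\cap I_S)$ for each $S$.

To see this, consider the reduct by $N\cup\bigcup_S M_S$, with $M_S$ private to $S$, and let $h_S$ be the map induced by the reduct of $P_S$. Private atoms are not shared between modules. So the null-free part of the least model of the reduct is the set $X$ above, and its part private to $S$ is what the reduct of $P_S$ derives from $X\cap I_S$. Stability says that $X=N$ and that this private part is $M_S$.

Given the summaries, each $\Diamond\varphi$ is therefore decidable in NP, and $Q$ in $\mathrm P^{\mathrm{NP}}$.

*Precision.* The number $P=\Pr_{\Pi,D}(Q)$ is a sum of $2^{O(n)}$ products, each of $n$ of the fixed algebraic numbers. Let $c$ be a positive integer whose products with these numbers are algebraic integers, and let $r=a/b$. Then $bc^n(P-r)$ is an algebraic integer in a fixed number field. Its conjugates have modulus at most $(|a|+|b|)2^{O(n)}$, and if it is nonzero then its norm has modulus at least $1$. Hence $P=r$ or $|P-r|\ge2^{-m}$, for some $m$ linear in the input size.

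Round each summary law to a dyadic law within total variation distance $2^{-m-2}/n$. Under the rounded laws, $Q$ has a probability $P'$ with $|P'-P|\le2^{-m-2}$. So $P\ge r$ if and only if $P'\ge r-2^{-m-1}$. The latter is a threshold question about a $\mathrm P^{\mathrm{NP}}$ predicate of polynomially many random bits, and is thus in $\mathrm{PP}^{\mathrm{NP}}$.

*Hardness.* The following problem is $\mathrm{PP}^{\mathrm{NP}}$-complete [23, 25]: given a 3CNF formula $\varphi(X,Y)$ and a rational $r$, do at least a fraction $r$ of the assignments to $X$ extend to satisfying assignments? Store each clause as a fact $\mathrm{Clause}_{abc}(x,y,z)$, where $(a,b,c)$ is the assignment that falsifies it. Use the query $\Diamond\mathit{true}$ and, for $a,b,c\in\{0,1\}$, the rules
$$
\begin{aligned}
&X(x)\to\mathrm{Val}(x,\mathsf{Flip}\langle\tfrac12\rangle[x])\\
&Y(x),\neg\mathrm{Val}(x,1-a)\to\mathrm{Val}(x,a)\\
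&\mathrm{Clause}_{abc}(x,y,z),\mathrm{Val}(x,a),\mathrm{Val}(y,b),\mathrm{Val}(z,c)\to\bot .
\end{aligned}
$$
The probability of the query is the fraction in question. ∎

## D Section 5: Expressive Power

### Proof of Theorem 5.1

The implication $(3)\Rightarrow(2)$ is trivial.

For $(2)\Rightarrow(1)$, partition the cube according to the equalities that hold among the $p_i$, the numbers $0$ and $1$, and the constants of the program and query. This gives finitely many semialgebraic parts. On each part the skeleton is fixed, and each entry of $\theta$ is some $p_i$, some $1-p_i$, or a fixed rational. Now apply Theorem 4.2.

For $(1)\Rightarrow(3)$, write $\mathsf N[\bar q]$ for the continuous distribution with fixed rational parameters and signature $\bar q$. Take the following rules, for $e\in\{0,1\}$, $1\le i\le k$, and finitely many rationals $q$ as needed:
$$
\begin{aligned}
&\to\mathrm{Root}(\mathsf N[0]) && \mathrm{Root}(x)\to\mathrm{Node}(x)\\
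&\mathrm{Node}(x)\to\mathrm{Child}_e(x,\mathsf N[e,x]) && \mathrm{Child}_e(x,y)\to\mathrm{Node}(y)\\
&\mathrm{Node}(x),\mathrm{Bias}_i(z)\to\mathrm{Coin}_i(x,\mathsf{Flip}\langle z\rangle[i,x]) && \mathrm{Node}(x)\to\mathrm{Coin}'_q(x,\mathsf{Flip}\langle q\rangle[0,x]).
\end{aligned}
$$
These rules are guarded. Almost surely, they build an infinite binary tree with independent coins at every node.

A *test* is a unary predicate whose truth at a node depends only on the subtree at that node, in the same way at all nodes. It must be defined by further stratified rules with unary heads and no $\Delta$-terms. Such rules are guarded. The *value* of a test is its probability at the root, as a function of $\bar p$. Let $\mathcal C$ be the set of values. It suffices to show $f\in\mathcal C$, since for a test $T$ of value $f$ we can add the rule $\mathrm{Root}(x),T(x)\to\mathrm{Goal}$.

**Step 1: closure properties.** The set $\mathcal C$ contains the $p_i$ and the rationals in $[0,1]$. Tests at distinct descendants of equal depth are independent, and rules can form any Boolean combination of them. Hence $\mathcal C$ is closed under $g\mapsto1-g$, products, and rational convex combinations.

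If $g\in\mathcal C$, then the indicator $\mathbf 1[g>0]$ is in $\mathcal C$. Indeed, a positive recursion checks at $u$ whether the test holds at some node $u0^n1$, and these are infinitely many independent trials.

Next, let $\beta$ be a Boolean function of $m+n$ arguments that is monotone in the last $n$, and let $g_1,\dots,g_m\in\mathcal C$. Let $\phi(y)$ be the probability of $\beta$ on independent arguments with probabilities $g_1,\dots,g_m,y,\dots,y$. We claim that *the least fixpoint of $\phi$ in $[0,1]$, as a function of $\bar p$, is in $\mathcal C$.*

To see this, fix $m+n$ distinct paths of equal positive length. Define a predicate $Y$ at a node by applying $\beta$ to the $m$ given tests and to $n$ occurrences of $Y$, at the descendants along these paths. By monotonicity, $Y$ can be written to occur only positively, so the program remains stratified. After $j$ rounds of evaluation, $Y$ holds at a node with probability $\phi^j(0)$. These numbers increase to the least fixpoint.

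**Step 2: arithmetic.** Write $h^+=\max(h,0)$ and $h^-=(-h)^+$. For $g\in\mathcal C$, the map $\phi(y)=1-g+gy^2$ has the form above. Its least fixpoint $y_0$ is $1$ if $g\le1/2$, and $(1-g)/g$ otherwise. Therefore $\mathcal C$ contains
$$g(1-y_0)=(2g-1)^+\qquad\text{and}\qquad 1-(2(1-g)-1)^+=\min(2g,1).$$

Let $\mathcal A=\{2^m(2g-1): g\in\mathcal C,\ m\ge0\}$. Averaging $g$ with $1/2$ lets us increase $m$ without changing the function. Then averaging two values gives sums, and $g\mapsto 1-g$ gives negatives. Products come from
$$(2g-1)(2g'-1)=2\big(gg'+(1-g)(1-g')\big)-1 .$$
So $\mathcal A$ is a ring of bounded functions. It contains $\mathbb Q$, and it contains $\mathcal C$ because $g=2\cdot\frac{1+g}2-1$.

For $h=2^m(2g-1)$, applying $\min(2\,\cdot\,,1)$ to $(2g-1)^+$ a total of $m$ times shows that $\min(h^+,1)\in\mathcal C$. It follows that:

- every $[0,1]$-valued function of $\mathcal A$ is in $\mathcal C$;
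- $\mathbf 1[h>0]\in\mathcal C$ for every $h\in\mathcal A$;
- $\mathcal C$ is closed under $\max$, since $\max(g,g')=g+(g'-g)^+$.

**Step 3: the first root.** For $P\in\mathcal A[y]$, let
$$r_P(\bar p)=\min\big(\{1\}\cup\{y\in[0,1]:P(\bar p,y)=0\}\big).$$
We show that $r_P\in\mathcal C$. Put $R=(1-y)P^2$, and expand it as $\sum_{i=0}^n c_iB_i(y)$, where $n\ge1$ and $B_i(y)=\binom ni y^i(1-y)^{n-i}$. Then $c_i\in\mathcal A$, $c_0=R(0)\ge0$ and $c_n=R(1)=0$. After scaling $R$ by a positive rational, we have $|c_i|\le1$, so all $c_i^+$ and $c_i^-$ are in $\mathcal C$.

We define $\beta$, writing $s$ for the number of its $n$ recursive arguments that are true. Use rational coins to choose $i\in\{0,\dots,n-1\}$ uniformly, and toss a fair coin.

- On heads, $\beta$ is true if $s>i$, or if $s=i$ and a test of value $c_i^+$ succeeds.
- On tails, $\beta$ is true if $s>i+1$, or if $s=i+1$ and a test of value $c_{i+1}^-$ fails.

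This is monotone in the recursive arguments. Since $\sum_{i<n}\Pr(s>i)=ny$ and $c_0^-=c_n^+=0$, we get
$$\phi(y)=y+\frac1{2n}\Big(\sum_{i=0}^{n-1}c_i^+B_i(y)-\sum_{i=1}^{n}c_i^-B_i(y)\Big)=y+\frac{R(y)}{2n}.$$
Its least fixpoint in $[0,1]$ is $r_P$.

**Step 4: all roots.** Let $P\in\mathbb Q[\bar p,y]$ have degree $n$ in $y$. Put $P_1=P$, and let $P_{j+1}\in\mathcal A[y]$ be the quotient of $P_j$ by the monic polynomial $y-r_{P_j}$.

Fix $\bar p$ such that $P(\bar p,\cdot)$ is not identically zero. As long as $P_j(\bar p,\cdot)$ has a root in $[0,1]$, the number $r_{P_j}(\bar p)$ is such a root and the division is exact. Hence every root of $P(\bar p,\cdot)$ in $[0,1]$ is among $r_{P_1}(\bar p),\dots,r_{P_n}(\bar p)$.

**Step 5: selecting the root.** Let $\chi(\bar p,y)$ be a quantifier-free definition of the graph of $f$. For each $\bar p$, some polynomial of $\chi$ vanishes at $y=f(\bar p)$ without vanishing identically in $y$. Otherwise $\chi(\bar p,\cdot)$ would hold on an interval.

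Apply Step 4 to all polynomials of $\chi$. We obtain $r_1,\dots,r_m\in\mathcal C$ such that, for each $\bar p$, the value $f(\bar p)$ is one of the $r_j(\bar p)$. By Step 2, each indicator $\mathbf 1[\chi(\bar p,r_j(\bar p))]$ is in $\mathcal C$. Therefore
$$f=\max_j\ r_j\cdot\mathbf 1[\chi(\bar p,r_j)]\ \in\ \mathcal C. \qquad ∎$$

### Proof of Corollary 5.2

The integral of a semialgebraic function $[0,1]^k\to[0,1]$ is the volume of the semialgebraic region under its graph, so it is a period.

Conversely, $0$ and $1$ are clearly attained, so let $z\in(0,1)$ be a period. By [24, Theorem 1.1], $z$ is the volume of a compact semialgebraic set $X\subseteq\mathbb R^k$. That theorem allows real algebraic coefficients, which can be eliminated because they are definable.

As $X$ is compact and $z<1$, for large $N$ it meets at most $N^k$ cubes of the grid of side $1/N$. Translate these cubes to distinct grid cubes inside $[0,1]^k$. The translated pieces of $X$ form a semialgebraic set of volume $z$. By Theorem 5.1, its indicator is a likelihood function. ∎

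## E Section 6: The Limits of Decidability

We use the theorem of Berger and of Gurevich and Koryakov (see [7]): the domino systems that tile some finite torus, and those that do not tile $\mathbb N^2$, are recursively inseparable.

### Proof of Theorem 6.1

Given a domino system with tiles $1,\dots,m$, take the rules
$$
\begin{aligned}
&\to\mathrm{Pt}(\delta\langle\bar c\rangle[0])\\
&\mathrm{Pt}(x)\to\mathrm{Hor}(x,\delta\langle\bar c\rangle[1,x]) \qquad \mathrm{Hor}(x,y)\to\mathrm{Pt}(y)\\
&\mathrm{Pt}(x)\to\mathrm{Ver}(x,\delta\langle\bar c\rangle[2,x]) \qquad \mathrm{Ver}(x,y)\to\mathrm{Pt}(y)\\
&\mathrm{Hor}(x,y),\mathrm{Ver}(y,z),\mathrm{Ver}(x,y'),\neg\mathrm{Hor}(y',z)\to\bot\\
&\mathrm{Pt}(x),\ \textstyle\bigwedge_{j\ne i}\neg T_j(x)\to T_i(x)\qquad(1\le i\le m).
\end{aligned}
$$
Add constraints that forbid incompatible tiles along $\mathrm{Hor}$ and $\mathrm{Ver}$. The program is guarded.

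In a stable model, $\mathrm{Hor}$ and $\mathrm{Ver}$ are commuting functions on the nonempty set $\mathrm{Pt}$, and each point has exactly one tile. Unfolding gives a tiling of $\mathbb N^2$. So if there is no such tiling, the probability is $0$.

Suppose the system tiles a torus with $n$ points. Identify these points with $n$ mass points, which we may assume lie in $C$. Consider the terms $\delta\langle\bar c\rangle[0]$, $\delta\langle\bar c\rangle[1,o]$ and $\delta\langle\bar c\rangle[2,o]$, for $o$ in the torus. These $2n+1$ terms have distinct keys, so their values are independent. With positive probability, the values are the origin and the appropriate neighbours of each $o$. In that case a stable model exists.

Deciding positivity would therefore separate the two inseparable sets. ∎

### Proof of Proposition 6.2

With $\mathsf N$ as in Appendix D, the rules
$$\to\mathrm{Num}(\mathsf N[0]),\qquad \mathrm{Num}(x)\to\mathrm{Succ}(x,\mathsf N[1,x]),\qquad \mathrm{Succ}(x,y)\to\mathrm{Num}(y)$$
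almost surely build a copy of $\mathbb N$ with its successor relation. The rule $\mathrm{Num}(x),\mathrm{Num}(y)\to\mathrm{Cell}(x,y)$ builds $\mathbb N^2$ and violates only (G1). Alternatively, the rules
$$\to\mathrm{Cell}(\mathsf N[0],\mathsf N[0]),\qquad \mathrm{Cell}(x,y)\to\mathrm{Cell}(\mathsf N[1,x],y),\qquad \mathrm{Cell}(x,y)\to\mathrm{Cell}(x,\mathsf N[1,y])$$
build $\mathbb N^2$ and violate only (G2).

In both cases, rules guarded by $\mathrm{Cell}(x,y)$ choose a tile for each cell, and constraints that use $\mathrm{Succ}$ check compatibility. The query $\Diamond\mathit{true}$ has probability $1$ if the system tiles $\mathbb N^2$, and $0$ otherwise.

For (G3), let $\mathsf{Up}\langle x\rangle$ be uniform on $[\lfloor x\rfloor+1,\lfloor x\rfloor+2)$, and $\mathsf{Down}\langle x\rangle$ uniform on $[\lfloor x\rfloor-1,\lfloor x\rfloor)$. Let $\mathsf{Zero}\langle x\rangle$ return $1$ if $\lfloor x\rfloor=0$, and $0$ otherwise.

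Represent a configuration of a two-counter machine by $\mathrm{State}_i(x,y)$, with counters $\lfloor x\rfloor$ and $\lfloor y\rfloor$. Start with $\to\mathrm{State}_0(\mathsf{Up}\langle-1\rangle[1],\mathsf{Up}\langle-1\rangle[2])$. Instructions on the first counter become
$$
\begin{aligned}
&\mathrm{State}_i(x,y)\to\mathrm{State}_j(\mathsf{Up}\langle x\rangle[y],y) && \mathrm{State}_i(x,y)\to\mathrm{Test}_i(x,y,\mathsf{Zero}\langle x\rangle)\\
&\mathrm{Test}_i(x,y,1)\to\mathrm{State}_j(x,y) && \mathrm{Test}_i(x,y,0)\to\mathrm{State}_{j'}(\mathsf{Down}\langle x\rangle[y],y),
\end{aligned}
$$
where the first rule is an increment and the other three are a conditional decrement. The second counter is symmetric. Only (G3) is violated, by $\mathsf{Zero}$. The halting state is derived with probability $1$ if the machine halts, and with probability $0$ otherwise. ∎
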